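# Global time-minimal synthesis for an electric vehicle starting from rest under current and speed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An electric vehicle starts from rest and must cover a given distance in minimum time, with bounds on its voltage, current and speed. Cots computed extremals of this problem for a solar car and left their global optimality open. We assume that the resistance to motion is nondecreasing (up to an explicit tolerance at negative speeds), that rolling friction is not too large, and that the bounds allow the vehicle to start. We prove that every optimal trajectory has at most five arcs, at most one of which is a braking arc, and belongs to an explicit family. If the resistance is also convex and $C^2$, the optimal trajectory is unique and is determined by scalar equations. For the solar car this gives the global synthesis for every distance, every current bound of at least 9 A, and every speed bound between 0.01 and 380 km/h. It also corrects the earlier synthesis: braking can be optimal even when the speed bound is never reached.

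**Mathematics Subject Classification.** 49K15, 49J15, 49N35.

**Keywords.** Minimum time; state constraints; global optimality; phase-plane comparison; electric car.

## Introduction

We study a vehicle driven by a direct current motor, with the voltage as control. Its current $i$, speed $v$ and position $x$ satisfy

$$
L\frac{di}{dt}=V_{\rm alim}\,u-Ri-kv,\qquad M\frac{dv}{dt}=ki-F(v),\qquad \frac{dx}{dt}=v,\qquad |u|\le 1,
$$

where $F$ is the sum of rolling friction and aerodynamic drag. The vehicle starts with $i=v=x=0$ and must reach a prescribed position as early as possible. The final current and speed are free. The bounds $|i|\le i_{\max}$ and $|v|\le v_{\max}$ are state constraints of orders one and two.

Energy minimization for this model was studied in [9, 11]. The minimum time problem is due to Cots [7], whose paper is the closest earlier work. We keep his notation: $\gamma_\pm$ is an arc with $u=\pm1$, while $\gamma_{c_1}$ and $\gamma_{c_3}$ are boundary arcs with $i=i_{\max}$ and $v=v_{\max}$. A superscript marks a contact point. We call $\gamma_-$ a *braking arc*.

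For one car and one distance, [7, §2.5] checks numerically that $\gamma_+$ is optimal without state constraints. With the constraints, [7] derives a local synthesis from [5], and then builds a synthesis of extremals in the $(i_{\max},v_{\max})$-plane by shooting and homotopy. As stated there, this synthesis may be incomplete, and its optimality is not established. We know of no later work settling either question.

We settle both, for the class of vehicles described by assumptions (A1)–(A3) of Section 1.

1. Without state constraints, the position is an increasing function of the control, for every initial state and horizon (Theorem 2.2). This holds although the system is not cooperative in the sense of [2] and the speed may oscillate.
2. With both constraints, every optimal trajectory is of the form $\gamma_+\gamma_{c_1}\gamma_+\gamma_-\gamma_+$ or $\gamma_+\gamma_{c_1}\gamma_+\gamma_-\gamma_{c_3}$, where some arcs may be empty. Once the final time is given, at most one parameter remains (Theorem 3.5).
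3. If the resistance is also convex and $C^2$, the optimal trajectory is unique, and an explicit rule gives this parameter (Theorem 4.2).
4. For the car of [7] with $i_{\max}=100$ A, $v_{\max}=110$ km/h and a distance of 100 m, the trajectory $\gamma_+\gamma_{c_1}\gamma_+$ is not optimal. The optimal structure is $\gamma_+\gamma_{c_1}\gamma_-\gamma_+^{c_1}$ (Proposition 5.2).

Several ingredients have precedents. Comparison of phase-plane profiles is classical for second-order models [4]; see [3] for a vehicle with drag and directly controlled acceleration. Joining two maximal arcs by a minimal one is the construction of Tarkiainen and Shiller [12] for third-order models. Pham and Pham [10] develop it and point out that this pattern alone does not guarantee optimality. Complete switching surfaces are known for the triple integrator with box constraints [13], whose dynamics are linear and do not oscillate. We also use a verification function, Sturm comparison, and a second variation with respect to switching times in the spirit of [1, 8].

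Section 1 sets up the problem. Sections 2 and 3 treat it without and with state constraints. Uniqueness is proved in Section 4, and Section 5 returns to the solar car.

## 1. The model and the optimal control problem

### 1.1. Normalization and assumptions

Put $\Omega=k/\sqrt{LM}$. Take $1/\Omega$, $V_{\rm alim}/k$ and $V_{\rm alim}/(L\Omega)$ as units of time, speed and current. With $a=R/(L\Omega)$, the system becomes

$$
\dot i=u-ai-v,\qquad \dot v=i-D(v),\qquad \dot x=v,\qquad |u|\le1, \tag{1.1}
$$

where $D$ is the normalized resistance. Controls are measurable. Given $I,V,\ell>0$, the problem is

$$
\min t_f,\qquad (i,v,x)(0)=0,\quad x(t_f)=\ell,\quad |i|\le I,\quad |v|\le V. \tag{P}
$$

We assume throughout:

- **(A1)** $a>0$, and $D\in C^1(\mathbb R)$ is nondecreasing on $[0,\infty)$. The friction $f:=D(0)$ satisfies $0<f\le 1/2$ and $af<1$.
- **(A2)** $D'\ge-\delta$ on $\mathbb R$, for some $\delta\in[0,1/2]$ such that $2a\delta+e^{-\pi(a-\delta)/2}<1$.

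A nondecreasing resistance, such as $D(v)=f+d|v|v$, satisfies (A2) with $\delta=0$ for every $a>0$. The problem solved in [7] uses $D(v)=f+dv^2$. In that case we replace $D$ by its tangent line for $v<-V$. This leaves (P) unchanged, and (A2) is then to be checked with $\delta=2dV$.

### 1.2. The phase plane

Set $w=\dot v$, $g(v)=v+aD(v)$ and $c(v)=a+D'(v)$. Then

$$
\dot v=w,\qquad \dot w=u-g(v)-c(v)w. \tag{1.2}
$$

By (A2),

$$
c\ge c_0:=a-\delta>0,\qquad g'\ge k_0:=1-a\delta>1/2 .
$$

Let $v_e>0$ be the solution of $g(v_e)=1$, and put

$$
U(v)=\int_{v_e}^v(g-1),\qquad \mathcal E=\tfrac12w^2+U(v).
$$

The function $U$ is strongly convex, with minimum at $v_e$, and

$$
\dot{\mathcal E}=(u-1)w-cw^2. \tag{1.3}
$$

In particular, trajectories from a given point are uniformly bounded on bounded time intervals.

A *rise* is an arc with $w>0$ in its interior, and a *fall* is one with $w<0$. Its *profile* is $w$ as a function of $v$. A maximal rise with $u=1$ either ends in finite time at a speed above $v_e$, or lasts forever and tends to $v_e$.

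**Lemma 1.1.** *Consider two rises, or two falls, over the same compact interval of speeds, at least one of finite duration. Let $w_1,w_2$ be their profiles and $u_1,u_2$ their controls as functions of $v$. There is a function $\rho$, continuous and positive on the closed interval, such that*

$$
\frac{d}{dv}\big[\rho\,(w_2^2-w_1^2)\big]=2\rho\,(u_2-u_1).
$$

*Proof.* We have $d(w_j^2)/dv=2(u_j-g-cw_j)$. Take $\rho=\exp\int 2c\,dv/(w_1+w_2)$. The integral converges because $\int dv/|w_j|$ is the duration of arc $j$. ∎

The *full-throttle trajectory* $(i_+,v_+,x_+)$ starts from rest with $u\equiv1$. Since $w(0)=-f$, it begins with a fall, during which $\dot w\ge1-af>0$. This fall ends at a time $t_0$ and a speed $v_0<0$.

**Lemma 1.2.**

1. *We have $0\le i_+\le D(v_+)$ on $[0,t_0]$. On $[v_0,\infty)$ we have $D>0$ and $1+g>1/4$.*
2. *Every trajectory from rest falls until it reaches $v_0$, at a time $t_1\le t_0$, and satisfies $v\le v_+$ on $[0,t_1]$.*

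*Proof.* During the full-throttle fall, $\dot i=1-g-aw>0$. Hence $i\ge0$ and $D(v)=i-w>0$. By (1.3),

$$
\tfrac12f^2\ge U(v_0)-U(0)\ge(1-af)|v_0|+\tfrac14v_0^2. \tag{1.4}
$$

So $|v_0|<1/\sqrt2$, and $1+g\ge1+v_0>1/4$ on $[v_0,\infty)$.

For any other control, Lemma 1.1 gives $|w|\ge|w_+|$ at equal speeds during the initial fall. This proves the second assertion. ∎

Our last standing assumption concerns the bounds.

- **(A3)** $V\ge|v_0|$ and $I>\max_{[v_0,0]}D$.

The first inequality is necessary for feasibility, by Lemma 1.2. If $D$ is nondecreasing, the second reads $I>f$ and is also necessary.

### 1.3. The fixed-time problem

Call a trajectory *admissible* if it starts from rest and satisfies the upper bounds $i\le I$ and $v\le V$. For $T>0$ consider

$$
X(T)=\max\{x(T):\ \text{the trajectory is admissible on }[0,T]\}. \tag{$Q_T$}
$$

We use Filippov's theorem in the following form [6, Ch. 9]. For a $C^1$ control-affine system with a compact convex control set, a uniformly bounded set consisting of all trajectories from a given point on $[0,T]$ is compact for uniform convergence. Thus the maximum is attained whenever an admissible trajectory exists. We shall see that the maximizers satisfy the lower bounds automatically.

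## 2. Analysis without state constraints

Let $b(t)\ge-\delta$ be continuous. Consider the linear system and its adjoint

$$
\dot\xi=-a\xi-\eta+h,\quad \dot\eta=\xi-b\eta;\qquad\qquad \dot p=ap-q,\quad \dot q=p+bq-1. \tag{2.1}
$$

Their solutions satisfy

$$
\frac{d}{dt}(p\xi+q\eta)=ph-\eta. \tag{2.2}
$$

**Lemma 2.1.** *If $p(T)=q(T)=0$, then $p(t)>0$ for all $t<T$.*

*Proof.* In the reversed time $s=T-t$,

$$
p'=q-ap,\qquad q'=1-p-bq,\qquad p(0)=q(0)=0 .
$$

Both functions are positive for small $s>0$. Suppose that $p$ has a first positive zero $s_1$, and put $\varepsilon=b+\delta\ge0$.

*Step 1: $p<2$ on $[0,s_1]$.* We have

$$
p''+c_0p'+k_0p=1-\varepsilon q .
$$

Let $y$ solve $y''+c_0y'+k_0y=1$ with zero initial data. The explicit solution, with $k_0\le1$, shows that its first rise ends at, or tends to, a level $y^*$ satisfying

$$
1/k_0\le y^*\le(1+e^{-\pi c_0/2})/k_0<2 .
$$

The last inequality is (A2).

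Consider a component of $\{p'>0\}$ in $(0,s_1)$. There $q=p'+ap>0$, so $1-\varepsilon q\le1$. The component begins with $p'=0$ and $0\le p<1/k_0$, since otherwise $p''\le-c_0p'$ would force $p'\le0$. By the computation of Lemma 1.1, the profile of $p$ stays below that of $y$. Hence $p\le y^*$ on every such component, and therefore on $[0,s_1]$.

*Step 2.* At $s_1$ we have $q=p'\le0$, and $q'=1$ if $q=0$. So $q<0$ on a maximal interval $(s_2,s_1)$, with $q(s_2)=0$ and $0<p(s_2)<2$. Put

$$
z=1-p+\delta q,\qquad N=z^2+k_0q^2-2aq .
$$

Then $q'=z-\varepsilon q$ and $z'=a-c_0z-k_0q-\delta\varepsilon q$, so

$$
\tfrac12N'=-c_0z^2-\varepsilon q\,(\delta z+k_0q-a).
$$

On $(s_2,s_1)$ we have $q<0$ and $z\le1$, and also $\delta<a$. Thus $N'\le0$, and $N(s_1)\le(1-p(s_2))^2<1$. On the other hand,

$$
N(s_1)=(1+\delta q)^2+k_0q^2-2aq\ge1-2c_0q\ge1 .
$$

This is a contradiction. ∎

**Theorem 2.2.** *Assume (A1) and (A2). Let two trajectories of (1.1) have the same initial state and controls $u_1\le u_2$ on $[0,T]$. Then $x_1(T)\le x_2(T)$, with equality only if $u_1=u_2$ almost everywhere. In particular, $\gamma_+$ is the unique solution of (P) without state constraints.*

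*Proof.* The differences $\xi=i_2-i_1$ and $\eta=v_2-v_1$ solve (2.1) with $h=u_2-u_1$ and $b=\int_0^1D'(v_1+r\eta)\,dr$. By (2.2),

$$
x_2(T)-x_1(T)=\int_0^Tp\,(u_2-u_1)\,dt,
$$

with $p$ as in Lemma 2.1. ∎

## 3. Analysis with state constraints

From now on (A1)–(A3) hold.

### 3.1. The greedy trajectory

Put $v_{\rm out}=1-aI$. When $u=1$,

$$
\frac d{dt}(i-I)=-a(i-I)+v_{\rm out}-v. \tag{3.1}
$$

We say that the current *saturates* if the first rise of the full-throttle trajectory reaches $i=I$ at a speed below $v_{\rm out}$. We denote the first such speed by $v_{\rm in}$. Otherwise we set $v_{\rm in}=+\infty$, and (3.1) shows that $i\le I$ during the whole rise.

The *greedy trajectory* uses $u=1$ until the current saturates. It then follows $i=I$, with $u=aI+v$, as long as $v<v_{\rm out}$. Afterwards it uses $u=1$ forever. Write $v_G$ and $u_G$ for its speed and control, and note that $u_G>-1$.

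Its first rise starts from $(v_0,0)$ at time $t_0$ and satisfies $i\le I$, by (3.1). It ends at a time $t_M\le\infty$ and a speed $v_M$. We have $v_M>v_e$ if $t_M<\infty$, and $0<v_M\le v_e$ otherwise. Let $W$ be the profile of this rise, and let

$$
\vartheta(v)=t_0+\int_{v_0}^v\frac{dv'}{W(v')}
$$

be the time at which it passes the speed $v$. Note that $W\le I-D$.

We speak of the *free case* when the current does not saturate and $V\ge v_M$.

**Lemma 3.1.** *If the current saturates, every admissible trajectory satisfies $v\le v_M$, strictly if $t_M=\infty$. It also satisfies $w\le W(v)$ whenever $v\ge v_{\rm in}$.*

*Proof.* At the speeds of the boundary arc, $w\le I-D=W$. A rise at a higher speed either passed $v_{\rm out}$ with $w\le W$, or began above $v_{\rm out}$ with $w=0$. In both cases Lemma 1.1 keeps it below $W$.

If $t_M=\infty$, then $\int^{v_M}dv/W=\infty$ and $v_M$ is never reached. Otherwise $v_M$ can be reached only with $w=0$, and the trajectory turns back at once because $g(v_M)>1$. ∎

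### 3.2. Braking arcs

For $t_0<s<t_M$, the *braking arc from $s$* leaves the greedy trajectory at time $s$ with $u=-1$ and is followed until $w=0$. Along it $\dot w<-1/4$, by Lemma 1.2.

By Lemma 1.1, its profile lies below $W$ and increases strictly with $s$. Its final speed is continuous and strictly increasing in $s$, and ranges over $(v_0,v_M)$.

If $V<v_M$, let $s_V$ be the starting time for which the final speed is $V$. Put $T_1=\vartheta(V)$, and let $T_2$ be the time at which the braking arc from $s_V$ ends. As $s$ decreases from $T_1$ to $s_V$, the time at which the arc reaches $V$ increases continuously and strictly from $T_1$ to $T_2$.

If $V\ge v_M$, put $T_1=T_2=t_M$.

**Lemma 3.2.** *Let $\bar v$ be the speed on an initial part $[s,t_b]$ of a braking arc, and let $\beta=\bar v(t_b)$. If a trajectory satisfies $v(s)\le\bar v(s)$, and $v\le\beta$ on $[s,t_b]$, then $v\le\bar v$ on $[s,t_b]$.*

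*Proof.* Suppose $v(t'')>\bar v(t'')$, and let $t'<t''$ be the last time of equality. Then $w(t')\ge\bar w(t')>0$. By Lemma 1.1 the trajectory keeps rising, with a profile at least that of the braking arc.

Since it is ahead at $t''$, the inequality between the profiles is strict at some speed. It is then strict at all higher speeds, including $\beta$. So the trajectory reaches $\beta$ before $t_b$ with $w>0$, a contradiction. ∎

### 3.3. The final arc

Put $m=\min(V,v_M)$. In this subsection we assume $m>v_e$.

Let $\sigma(t)$ be the speed along the solution of (1.2) with $u=1$ that passes through $(m,0)$ at $t=0$. Follow it backwards along the rise ending at that point, and let $S$ be the profile of this rise. Lemma 1.1 gives $S\le W$. The inequality is strict everywhere if $V<v_M$. It is strict below $v_{\rm out}$ if $V\ge v_M$ and the current saturates.

The rise therefore begins at a point $(v_-,0)$ with $v_-\ge v_0$, and $v_->v_0$ outside the free case. It begins at a finite time $t_-<0$, since by (1.3) it cannot tend to the equilibrium backwards. We redefine $\sigma(t)=v_-$ for $t<t_-$.

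Let $m'<v_e$ satisfy $U(m')=U(m)$, and put $Y(v)=\sqrt{2(U(m)-U(v))}$ on $[m',m]$. By (1.3),

$$
v_-<m',\qquad\text{and}\qquad m'<\sigma(t)<m,\quad|\dot\sigma(t)|<Y(\sigma(t))\quad\text{for }t>0. \tag{3.2}
$$

**Lemma 3.3.** *The set $\mathcal R=\{v_-\le v\le m,\ |w|\le S(v)\}$ is forward invariant for $u=1$. On it, $|i|\le I$ and $|v|\le V$.*

*Proof.* A rise cannot leave $\mathcal R$, by Lemma 1.1. The function $S^2/2+U$ has derivative $-cS\le0$ with respect to $v$. During a fall it therefore increases, while $\mathcal E$ decreases. So a fall preserves $|w|\le S(v)$, and it cannot go below $v_-$ because $\mathcal E\le U(v_-)$.

On $\mathcal R$ we have $|w|\le I-D$ and $D>0$, hence $|i|=|w+D|\le I$. Finally, $-V\le v_0\le v\le V$. ∎

In the free case, the full-throttle trajectory therefore satisfies all the bounds forever. This follows from Lemma 3.3 if $t_M<\infty$, and is immediate if $t_M=\infty$.

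Now exclude the free case. Let $s_-$ be the starting time of the braking arc with final speed $v_-$. Put $s_+=s_V$ if $V<v_M$, and $s_+=\vartheta(v_{\rm out})$ otherwise.

For $s_-<s<s_+$, the braking arc from $s$ starts outside $\mathcal R$ and ends in its interior. It thus meets the graph of $S$, at a time $t_b$ and a point $(\beta,w_b)$ with $w_b>0$. The crossing is transversal and unique, since at any crossing the slope of the braking profile is $S'-2/w_b$. For $s=s_-$ the only common point is $(v_-,0)$. For $s=s_+$ it is $(V,0)$ if $V<v_M$, and the starting point of the arc otherwise.

Follow the greedy trajectory until $s$, brake until $t_b$, and then use $u=1$. For $t\ge t_b$ the speed is $\sigma(t-\tau)$, where $\tau$ is the time of the first peak. The function $\tau(s)$ is continuous, and $\tau(s_+)=T_2$. Put $T_3=\tau(s_-)$.

For $s_-<s<s_+$ define a mean speed of the braking arc:

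$$
\Lambda=\frac{\int_s^{t_b}v\,\phi\,dt}{\int_s^{t_b}\phi\,dt},\qquad \phi(t)=\frac1{w(t)^2}\exp\Big(-\int_s^tc(v)\,dt'\Big). \tag{3.3}
$$

The next lemma shows that $\tau$ can serve as the parameter. We call the trajectory just constructed $z_\tau$, for $T_2\le\tau\le T_3$. For $\tau>T_3$ we obtain $z_\tau$ from $z_{T_3}$ by inserting a cruise at speed $v_-$ of duration $\tau-T_3$, and we set $\Lambda=v_-$. Each $z_\tau$ satisfies $|i|\le I$ and $|v|\le V$.

**Lemma 3.4.** *The function $\tau(s)$ is strictly decreasing. Let $J_T(\tau)$ be the position of $z_\tau$ at time $T$. For $T_2<\tau<T$ and $\tau\ne T_3$,*

$$
J_T'(\tau)=\Lambda(\tau)-\sigma(T-\tau).
$$

*As $\tau\downarrow T_2$, $\Lambda$ tends to $V$ if $V<v_M$, and to $v_{\rm out}$ otherwise.*

*Proof.* The construction is $C^1$ in $s$, except at the time when the current saturates. There the formulas below hold for one-sided derivatives.

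On the braking arc put $(\xi,\eta)=\partial_s(i,v)$. This pair solves (2.1) with $h=0$ and $b=D'(v)$. Its initial value is $(\kappa,0)$, where $\kappa=1+u_G(s)>0$. The pair $(\dot i,w)$ solves the same equations. Liouville's formula then gives, for $\theta=\eta/w$,

$$
\theta(s)=0,\qquad \dot\theta=\kappa\,w(s)\,\phi>0 .
$$

Differentiating $v(t_b)=\sigma(t_b-\tau)$ with respect to $s$ yields

$$
\tau'=-\theta(t_b)<0. \tag{3.4}
$$

Integration by parts gives $\int_s^{t_b}\eta\,dt=(\beta-\Lambda)\theta(t_b)$. Hence

$$
\frac{dJ_T}{ds}=\int_s^{t_b}\eta\,dt-\tau'\big(\sigma(T-\tau)-\beta\big)=\tau'\big(\Lambda-\sigma(T-\tau)\big).
$$

For $\tau>T_3$ the formula for $J_T'$ is immediate.

Finally let $s\uparrow s_+$. If $V\ge v_M$, the braking part shrinks to a point with speed $v_{\rm out}$. If $V<v_M$, then $(\beta,w_b)\to(V,0)$. Since $\dot w$ is bounded, $\int\phi\to\infty$, while the part of this integral with $v\le V-\epsilon$ stays bounded for each $\epsilon>0$. So $\Lambda\to V$. ∎

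### 3.4. Global time-minimal synthesis

**Theorem 3.5.** *Assume (A1)–(A3). In the free case, the full-throttle trajectory is the only solution of $(Q_T)$. Otherwise the solutions are as follows.*

- **(a)** *If $T\le T_1$, the only solution is the greedy trajectory.*
- **(b)** *If $T_1<T\le T_2$, the only solution follows the greedy trajectory and then the braking arc that reaches $V$ at time $T$.*
- **(c)** *If $T>T_2$ and $m\le v_e$, then $V<v_M$. The only solution is greedy until $s_V$, brakes until $T_2$, and then keeps $v=V$.*
- **(d)** *If $T>T_2$ and $m>v_e$, the solutions are the $z_\tau$ for which $\tau$ maximizes $J_T$ on $[T_2,T]$. Either $V\ge v_M$ and $\tau=T_2$, in which case $z_\tau$ is the greedy trajectory, or*

$$
T_2<\tau<\min(T,T_3),\qquad \Lambda(\tau)=\sigma(T-\tau). \tag{3.5}
$$

*Problem (P) has a solution. Its minimum time $t_f$ is the smallest root of $X(T)=\ell$, and its solutions are exactly those of $(Q_{t_f})$. In particular, each is of the form*

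$$
\gamma_+\gamma_{c_1}\gamma_+\gamma_-\gamma_+\qquad\text{or}\qquad\gamma_+\gamma_{c_1}\gamma_+\gamma_-\gamma_{c_3},
$$

*where some arcs may be empty.*

The main difficulty is that the system oscillates. A trajectory may swing backwards, gain energy, and then rise with a profile above $W$. We first show that a maximizer never overtakes the greedy trajectory in speed in this way. Put $v_1=\min(v_{\rm in},V)$.

**Proposition 3.6.** *Exclude the free case and let $T>\vartheta(v_1)$. Every solution of $(Q_T)$ satisfies $v\le v_G$ on $[0,\min(T,t_M)]$.*

*Proof.* Let $\Gamma$ be the graph of $W$ over $[v_0,v_1]$. It is an admissible part of the full-throttle trajectory. Let $W_+$ be the profile of the whole first full-throttle rise, and $v_M^+$ its final speed.

The solution satisfies $\max v<v_M^+$. Without saturation this follows from $V<v_M=v_M^+$. With saturation, Lemma 1.1 gives $v_M\le v_M^+$, strictly if $t_M<\infty$, and Lemma 3.1 applies. Fix $\lambda$ with

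$$
\max_{[0,T]}v<\lambda<v_M^+ .
$$

Suppose that $v(t)>v_G(t)$ for some $t\le\min(T,t_M)$. By Lemma 1.2, $t>t_1$.

*Step 1: the solution is ahead at a point of $\Gamma$.* Where $v\ge v_0$, define the lead $\Delta(t)=\vartheta(v(t))-t$. It is positive at the chosen time. We have $\dot\Delta=w/W-1$ where $v_0<v<v_M$, and $v=v_M$ occurs only at isolated times.

If $w(t)>W(v(t))$, move forward while $w>W$. The lead increases, and $v\le v_1$ by Lemma 3.1 and the speed bound. This cannot last until $T$, for then $T<\vartheta(v_1)$. So the trajectory meets $\Gamma$ with positive lead.

If $w(t)\le W(v(t))$, go back to the last time at which $v_0\le v\le v_1$ and $w\ge W$. Such a time exists, since the last passage at $v_0$ qualifies. From then until $t$ we have $w\le W$, so the lead does not increase. By continuity the point reached lies on $\Gamma$.

In both cases there is a time $t^*\ge t_1$ at which the state is a point $Z\in\Gamma$ and $\Delta^*:=\Delta(t^*)>0$.

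*Step 2: a verification function.* Let $\mathcal O$ be the open set of points $(v,w)$ with $v<\lambda$ whose orbit for $u=1$ reaches the speed $\lambda$, with $w>0$ at the first such time. On $\mathcal O$ put

$$
\Psi=\int(\lambda-v)\,dt,
$$

the integral being taken along that orbit up to that time. The function $\Psi$ is $C^1$. The integrand vanishes at the upper limit, so the variation of this limit contributes nothing to the derivative. Formula (2.2) and Lemma 2.1 then give $\partial_w\Psi=-p(0)<0$. Along any trajectory in $\mathcal O$, therefore,

$$
\frac{d\Psi}{dt}=-(\lambda-v)+(u-1)\,\partial_w\Psi\ge-(\lambda-v). \tag{3.6}
$$

The set $\mathcal O$ contains the following points.

- All points with $v_0\le v<\lambda$ and $w\ge W_+(v)$, by Lemma 1.1.
- All points with $v\le v_0$. Indeed, while $v\le v_0$ and $u=1$, the quantity $w+av+D(v)$ grows at rate $1-g\ge1-af$, and $av+D(v)$ is bounded above. So the orbit eventually crosses $v_0$ with $w\ge0$.
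- The points of the solution with $t\le t_1$. To see this, switch the control to $1$ and apply Lemma 1.2.

*Step 3: the cost of reaching $Z$.* Let $Z_0=(0,-f)$ be the initial point. We claim that

$$
\int_0^{t^*}(\lambda-v)\,dt\ge\Psi(Z_0)-\Psi(Z). \tag{3.7}
$$

Let $t_2\in[t_1,t^*]$ be the first time on $\Gamma$. Between $t_1$ and $t_2$ the state has $v\le v_0$ or lies above $\Gamma$. So it lies in $\mathcal O$ on $[0,t_2]$.

Let $t_3\le t^*$ be the last time at which $v=v_0$ and $w\le0$. By Lemma 1.1, the rise leading to $Z$ has $w\ge W$ all the way down to $v_0$. Before that, back to $t_3$, we have $v\le v_0$. So the state also lies in $\mathcal O$ on $[t_3,t^*]$.

If $t_3\le t_2$, then (3.7) follows from (3.6). Otherwise use that $\Psi$ decreases along $\Gamma$ and decreases in $w$:

$$
\int_0^{t_2}(\lambda-v)\,dt\ge\Psi(Z_0)-\Psi(v_0,0),\qquad \int_{t_3}^{t^*}(\lambda-v)\,dt\ge\Psi(v_0,0)-\Psi(Z).
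$$

The integrand is positive on $[t_2,t_3]$, so (3.7) holds in this case too.

*Step 4: an improvement.* The full-throttle trajectory reaches $Z$ at time $t^*+\Delta^*$, with equality in (3.6). Hence (3.7) reads

$$
x_+(t^*+\Delta^*)-x(t^*)\ge\lambda\Delta^* .
$$

Follow the full-throttle trajectory up to $Z$, and then the given solution delayed by $\Delta^*$. The new trajectory is admissible on $[0,T+\Delta^*]$, and its speed is below $\lambda$. Its position $\tilde x$ satisfies

$$
\tilde x(T)>\tilde x(T+\Delta^*)-\lambda\Delta^*\ge x(T).
$$

This contradicts optimality. ∎

*Proof of Theorem 3.5.* Following the greedy trajectory, braking to a small positive speed and cruising there is admissible forever, and gives $x\to\infty$. In particular $(Q_T)$ has a solution.

In the free case, and whenever $T\le\vartheta(v_1)$, Theorem 2.2 gives the result. In all other cases Proposition 3.6 applies. It then suffices to exhibit an admissible trajectory whose speed is everywhere at least that of the solution. Optimality forces the two speeds to agree, and the speed determines $i$ and $u$.

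Case (a) is Proposition 3.6. In cases (b) and (c), use that proposition before the braking arc, Lemma 3.2 with $\beta=V$ on it, and $v\le V$ after it. The cruise in (c) uses $u=g(V)\in(0,1]$.

Consider case (d). We have $v\le m$, by the speed bound or by Lemma 3.1. We claim that there is $\tau\le T$ such that

$$
v(t)\le\sigma(t-\tau)\ \text{ on }[t_1,T],\qquad\text{and}\qquad v(\tau)=m\ \text{ if }\tau<T. \tag{3.8}
$$

We have $v(t_1)=v_0<v_-$. If the solution reaches $v_-$ after $t_1$, it first does so with $w\ge0$. It then rises with $w>S(v)$ until it meets the graph of $S$ or until time $T$.

If it meets the graph, Lemma 3.3 and Theorem 2.2 force $u=1$ from then on. So $v(t)=\sigma(t-\tau_0)$ from that time on, for some $\tau_0$. Earlier, $v(t)\le\sigma(t-\tau_0)$, because $w\ge S$ above $v_-$. Take $\tau=\min(\tau_0,T)$ and recall that $\sigma$ is nondecreasing on $(-\infty,0]$.

If it does not meet the graph, then at any time with $v\ge v_-$ the remaining time is at most $\int_v^mdv'/S$. So $\tau=T$ satisfies (3.8). The claim is proved.

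Next, $v<m$ before $T_2$. This follows from Proposition 3.6, together with Lemma 3.2 for the arc from $s_V$ if $V<v_M$. Hence $\tau\ge T_2$, and $z_\tau$ is defined.

The speed of $z_\tau$ dominates $v$ before its braking arc by Proposition 3.6, and after it by (3.8). On the braking arc, (3.8) gives $v\le\beta$, so Lemma 3.2 applies. The solution is therefore $z_\tau$, and $\tau$ maximizes $J_T$.

By Lemma 3.4 and (3.2), $J_T'<0$ for $\tau$ near or beyond $T_3$, because $\Lambda<m'$ there. Likewise $J_T'<0$ for $\tau$ near $T$, because $\Lambda(T)<m$. If $V<v_M$, then $J_T'>0$ near $T_2$. This proves (d).

It remains to treat (P). By Filippov's theorem there is a first time $t_f$ at which an admissible trajectory reaches $\ell$. Then $X(T)<\ell$ for $T<t_f$, and $X(t_f)=\ell$. The admissible trajectories that arrive at time $t_f$ are thus the solutions of $(Q_{t_f})$.

These solutions satisfy $v\ge v_0\ge-V$. They satisfy $i\ge0$ except possibly on a final arc in $\mathcal R$, where $i\ge-I$. So they are exactly the solutions of (P). ∎

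## 4. Uniqueness for a convex resistance

Only case (d) leaves a choice. In this section we add the assumption

- **(C)** $D$ is convex and $C^2$ on $[v_0,\infty)$.

The right-hand side of (3.5) may oscillate in $\tau$. We show that $\Lambda$ decreases faster than $\sigma$ can vary.

**Lemma 4.1.** *Under (C), we have $-d\Lambda/d\tau>Y(\Lambda)$ wherever $\Lambda>m'$. If $s$ is the time at which the current saturates, this holds for both one-sided derivatives.*

*Proof.* We keep the notation of Lemma 3.4 and put $\alpha=v_G(s)$. Primes on $\tau$, $t_b$ and $\Lambda$ denote derivatives in $s$.

*Step 1: an adjoint on the braking arc.* On $[s,t_b]$ put

$$
p=\frac1{w\phi}\int_s^t(v-\Lambda)\phi\,dt',\qquad q=ap-\dot p .
$$

Since $v$ increases and has weighted mean $\Lambda$, we have $p\le0$ and $p(s)=p(t_b)=0$. Differentiation gives

$$
w\dot p+(1+g)p=v-\Lambda,\qquad\text{and then}\qquad\ddot p-c\dot p+g'p=1 .
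$$

So $(p,q)$ solves the adjoint system (2.1) with $b=D'(v)$. At both ends, $qw=\Lambda-v$. In particular

$$
q(s)>0,\qquad q_b:=q(t_b)=-\frac{\beta-\Lambda}{w_b}<0 .
$$

*Step 2: the second variation.* Let $(\tilde p,\tilde q)=\partial_s(p,q)$. Then

$$
\frac d{dt}(\tilde p\xi+\tilde q\eta)=D''(v)\,q\eta^2. \tag{4.1}
$$

At $t=s$, differentiating $p(s)=0$ gives $\tilde p=q(s)$. Hence $\tilde p\xi+\tilde q\eta=\kappa q(s)$ there.

At $t=t_b$, put $j=1-ai-v$ and $K=w_b+q_b\,\ddot\sigma(t_b-\tau)$. Differentiate the matching of $(i,v)$ with the final arc, the relation $p(t_b)=0$, and the relation $\Lambda=\beta+q_bw_b$. This gives

$$
\eta=-w_b\tau',\qquad\xi=2t_b'-j\tau',\qquad\tilde p=q_bt_b',\qquad\Lambda'=w_b\tilde q+q_bjt_b'-K\tau' .
$$

Thus $\tilde p\xi+\tilde q\eta=2q_bt_b'^2-\tau'\Lambda'-K\tau'^2$ at $t_b$. Integrating (4.1), we obtain

$$
-\tau'\Lambda'=K\tau'^2+\kappa q(s)+2|q_b|\,t_b'^2+\int_s^{t_b}D''q\eta^2\,dt. \tag{4.2}
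$$

*Step 3: $\xi$ is positive.* On the braking arc,

$$
\ddot\xi+c\dot\xi+g'\xi=0,\qquad\ddot w+c\dot w+g'w=-D''w^2\le0 .
$$

So $e^{\int c}(\dot\xi w-\xi\dot w)$ is nondecreasing as long as $\xi>0$. Its initial value is

$$
\kappa\,\big[1+g(\alpha)+D'(\alpha)w(s)\big].
$$

This is positive if $\alpha\ge0$. If $\alpha<0$, then (1.3) gives $w(s)\le f$, and the bracket exceeds $1/4-\delta f\ge0$. Hence $\xi/w$ increases, and $\xi>0$ on $[s,t_b]$.

*Step 4: the integral term.* We have $p\xi\le0$, and $p\xi+q\eta$ is nonincreasing by (2.2). Therefore

$$
q\eta\ge p\xi+q\eta\ge q_b\,\eta(t_b)=-(\beta-\Lambda)|\tau'| .
$$

Also $0\le\eta\le|\tau'|w$, by (3.4) and the monotonicity of $\theta$. Since $D''\ge0$,

$$
\int_s^{t_b}D''q\eta^2\,dt\ge-(\beta-\Lambda)\,\tau'^2\,\big(c(\beta)-c(\alpha)\big).
$$

Put $\chi=(\beta-\Lambda)(1-g(\beta))$. By (1.2),

$$
K=w_b-\frac{\chi}{w_b}+(\beta-\Lambda)c(\beta).
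$$

The terms in $c(\beta)$ cancel in (4.2), and we get

$$
-\frac{d\Lambda}{d\tau}\ge w_b-\frac\chi{w_b}+(\beta-\Lambda)c(\alpha)>w_b-\frac\chi{w_b}. \tag{4.3}
$$

*Step 5: comparison with $Y$.* Convexity of $U$ gives $U(\Lambda)\ge U(\beta)+\chi$. By (1.3), $w_b^2/2+U(\beta)\ge U(m)$. Hence, for $\Lambda>m'$,

$$
0<Y(\Lambda)^2\le w_b^2-2\chi\le(w_b-\chi/w_b)^2 .
$$

In particular $\chi<w_b^2/2$, so $w_b-\chi/w_b$ is positive and at least $Y(\Lambda)$. The lemma follows from (4.3). ∎

**Theorem 4.2.** *Assume (A1)–(A3) and (C). Then every $(Q_T)$, and hence (P), has exactly one solution. In case (d) of Theorem 3.5 it is given by the following rule.*

- *If $V\ge v_M$ and $v_G(T)\ge v_{\rm out}$, the solution is the greedy trajectory.*
- *Otherwise (3.5) has exactly one root $\tau$, and the solution is $z_\tau$. Its braking arc is nonempty.*

*Proof.* By Lemma 4.1, $\Lambda$ decreases wherever $\Lambda>m'$. So $\{\Lambda>m'\}$ is an initial subinterval of $(T_2,T)$, possibly empty. Beyond it $J_T'<0$, by (3.2).

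Let $A$ be a primitive of $1/Y$ on $(m',m)$. On the initial subinterval, $J_T'$ has the sign of

$$
A(\Lambda(\tau))-A(\sigma(T-\tau)).
$$

The first term has derivative less than $-1$, by Lemma 4.1. The second has derivative of modulus less than $1$, by (3.2). So the difference is strictly decreasing.

It follows that $J_T'$ vanishes at most once, and is negative throughout if its limit at $T_2$ is nonpositive. By Lemma 3.4 this limit is $V-\sigma(T-T_2)>0$ if $V<v_M$, and $v_{\rm out}-v_G(T)$ otherwise. When it is positive, $T_2$ is not a maximizer, and Theorem 3.5 supplies the root. ∎

**Remark 4.3.** Suppose that the speed bound plays no role and the current saturates. The theorem says that the greedy trajectory fails to solve $(Q_T)$ exactly when it has left the boundary arc and ends at a speed lower than its exit speed.

## 5. Application to the solar car

In SI units, the data of [7, §5] are

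$$
L=0.05,\quad R=0.03,\quad k=90/11,\quad V_{\rm alim}=150,\quad M=250,\quad F(v)=73.575+0.5172\,v^2 .
$$

The units of speed, current and distance are 66 km/h, about 1296.36 A, and about 7.9222 m. We have $D(v)=f+dv^2$, with

$$
a\approx0.25927,\qquad f\approx0.00693672,\qquad d\approx0.0163895,\qquad v_e\approx0.994003 .
$$

The proofs below use only evaluations of elementary functions, with no numerical integration.

### 5.1. The synthesis with respect to the bounds

**Proposition 5.1.** *For this car, let $i_{\max}\ge9$ A and $0.01\le v_{\max}\le380$ km/h. Then (A1)–(A3) and (C) hold, and $X(T)=\ell$ has exactly one root for each $\ell>0$. Consequently, a trajectory given by Theorems 3.5 and 4.2 is the unique solution of (P) as soon as it ends at $x=\ell$.*

*Proof.* Assumptions (A1) and (C) are clear. We have $\delta=2dV\le0.189$, so

$$
2a\delta+e^{-\pi(a-\delta)/2}\le0.099+0.896<1 .
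$$

By (1.4), $|v_0|<2.5\cdot10^{-5}$, which is less than 0.002 km/h. The value $f+dv_0^2$ corresponds to less than 9 A. So (A2) and (A3) hold.

We next show that $m'>0$ whenever $m>v_e$. Suppose $m'\le0$. For $0.5\le v\le0.9$,

$$
S(v)^2\ge2\big(U(m)-U(v)\big)\ge2\big(U(0)-U(0.5)\big)\ge0.49 .
$$

Hence $U(v_-)-U(m)=\int cS\,dv\ge0.28\,a$. But $U(v_-)\le U(0)+f^2/2\le U(m)+f^2/2$, a contradiction.

On $[0,T_1]$, $X$ is the position of the greedy trajectory. It is negative until $v_G$ becomes positive, and strictly increasing afterwards.

A braking arc that starts at a nonpositive speed has $w\le f$, so it stops below $2f^2<V$. The braking arcs of case (b) therefore start at positive speeds. As $T$ increases in $[T_1,T_2]$, the profile of the solution decreases, and only at positive speeds. Thus $X=x_+(t_0)+\int v\,dv/w$ increases strictly.

For $T\ge T_2$, the solution can be prolonged admissibly at positive speed, by cruising or along $\sigma>m'>0$. So $X$ keeps increasing strictly. ∎

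For $V<v_M$, equation (3.5) expresses that the switching function vanishes at both ends of the braking arc and that the Hamiltonian equals the final speed. These conditions follow from the shooting equations of [7, §4.2]. Within the above range of bounds, any solution of those equations having the shape (c), or the shape $z_\tau$ with $\tau<t_f$ and $V<v_M$, is thus the global minimizer. The structures of case (b), which end with a braking arc, do not appear in [7, §5.4].

### 5.2. Braking without reaching the speed bound

**Proposition 5.2.** *For this car, let the distance be 100 m and $72\le v_{\max}\le380$ km/h.*

1. *For $i_{\max}=150$ A, the greedy trajectory $\gamma_+\gamma_{c_1}\gamma_+$ is the unique solution of (P).*
2. *For $i_{\max}=100$ A, the greedy trajectory $\gamma_+\gamma_{c_1}\gamma_+$ satisfies all the constraints but is not optimal. The unique solution is of the form $\gamma_+\gamma_{c_1}\gamma_-\gamma_+^{c_1}$ and never reaches the speed bound.*

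*Proof.* Here $\ell\approx12.6227$. We estimate the speed of the greedy trajectory when it reaches $\ell$.

On the first arc, $0\le i\le I<0.116$, $|w|\le0.116$, and $\dot i\ge0.97-0.116\,t$. So the current saturates before $t=0.125$, with $|v|<0.015$ and $|x|<0.001$. On the boundary arc $\dot v=I-f-dv^2$. The position at the exit is therefore within $0.003$ of

$$
\frac1{2d}\ln\frac{I-f}{w_0},\qquad w_0=I-f-dv_{\rm out}^2 .
$$

Measure time from the exit, and put $y=v-v_e$ and $y_0=v_{\rm out}-v_e$. Then

$$
\ddot y+2\mu\dot y+(\mu^2+\omega^2)y=-2d\,y\dot y-ad\,y^2,
$$

where $2\mu=c(v_e)$ and $\mu^2+\omega^2=g'(v_e)$. Numerically, $\mu\approx0.14593$ and $\omega\approx0.99356$.

We have $2U=g'(v_e)y^2+\frac23ad\,y^3\ge y^2$ for $y\ge-1$. By (1.3), $y^2+\dot y^2\le r^2$ for any $r$ with $r^2\ge w_0^2+g'(v_e)y_0^2$. The right-hand side of the equation is then at most $d(1+a)r^2$ in modulus. Variation of constants gives

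$$
\big|y-e^{-\mu t}(y_0\cos\omega t+B\sin\omega t)\big|\le\frac{d(1+a)r^2}{\mu\omega}\le0.15\,r^2,\qquad B=\frac{w_0+\mu y_0}\omega .
$$

The values are as follows. The last row uses $|v-v_e|\le r$.

| | 100 A | 150 A |
|---|---|---|
| $I$ | 0.077139 | 0.115708 |
| $v_{\rm out}$ | 0.98 | 0.97 |
| $y_0$ | −0.01400 | −0.02400 |
| $w_0$ | 0.054462 | 0.093351 |
| $B$ | 0.05276 | 0.09043 |
| $r$ | 0.0563 | 0.0965 |
| distance left at the exit | [4.87, 4.89] | [7.95, 7.97] |
| duration of the last arc | [4.6, 5.25] | [7.25, 8.9] |

In both cases $v_M\le v_e+r$, which is below 72 km/h.

For 150 A, at the final time $\sin\omega t\ge0.54$ and $\cos\omega t\le0.61$. The linear part is then positive, so $y\ge-0.0014>y_0$. The final speed exceeds $v_{\rm out}$. Theorem 4.2 and Proposition 5.1 give the first assertion.

For 100 A, at the final time $\sin\omega t\le-0.87$, $\cos\omega t\ge-0.15$ and $e^{-\mu t}\ge0.46$. Hence $y\le-0.019<y_0$. The final speed is below $v_{\rm out}$, so by Theorem 4.2 another admissible trajectory goes strictly farther in the same time. The greedy trajectory is not optimal.

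The solution is therefore some $z_\tau$ satisfying (3.5). For it, $\beta>\Lambda\ge v_e-r>0.93$. Its braking arc has $w\le0.08$, so the speed gained along it is less than $0.013$. Since also $\beta<v_{\rm out}$, the braking arc starts on $\gamma_{c_1}$. The last arc touches $i=I$ at the speed $v_{\rm out}$, and its speed is at most $v_M<V$. ∎

The structure in the second assertion is also absent from [7, §5.4], where $\gamma_+\gamma_{c_1}\gamma_+$ is used in this range. The inequalities in the proof are strict, so the correction applies to an open set of bounds.

The bound of five arcs is attained. Take $i_{\max}=150$ A, $V=v_e$ and a long distance. Braking from the exit of $\gamma_{c_1}$ stops below $0.97+2w_0^2<v_e$. So $s_V$ comes after the exit, and case (c) gives $\gamma_+\gamma_{c_1}\gamma_+\gamma_-\gamma_{c_3}$ with all arcs nonempty.

## 6. Conclusion

Under (A1)–(A3), a time-optimal trajectory from rest accelerates as hard as the current bound allows and brakes at most once. After braking, if it has not yet arrived, it cruises at the speed bound or returns to full throttle. Under (C) the trajectory is unique, and when it returns to full throttle the braking time is fixed by equating the mean speed (3.3) to the final speed. For the solar car, within the bounds of Proposition 5.1, this replaces the synthesis of extremals of [7] by a globally optimal one.

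We have not proved uniqueness in case (d) for a nonconvex resistance, and the constrained results concern only a start from rest.

## References

Section numbers in [7] refer to the arXiv version.

[1] A. A. Agrachev, G. Stefani and P. Zezza, Strong optimality for a bang-bang trajectory. *SIAM J. Control Optim.* 41 (2002) 991–1014.

[2] D. Angeli and E. D. Sontag, Monotone control systems. *IEEE Trans. Automat. Control* 48 (2003) 1684–1698.

[3] E. Bertolazzi and M. Frego, Semi-analytical minimum time solution for the optimal control of a vehicle subject to limited acceleration. arXiv:1603.06245 (2016).

[4] J. E. Bobrow, S. Dubowsky and J. S. Gibson, Time-optimal control of robotic manipulators along specified paths. *Int. J. Robotics Res.* 4(3) (1985) 3–17.

[5] B. Bonnard, L. Faubourg, G. Launay and E. Trélat, Optimal control with state constraints and the space shuttle re-entry problem. *J. Dyn. Control Syst.* 9 (2003) 155–199.

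[6] L. Cesari, *Optimization: Theory and Applications*. Springer, New York (1983).

[7] O. Cots, Geometric and numerical methods for a state constrained minimum time control problem of an electric vehicle. *ESAIM Control Optim. Calc. Var.* 23 (2017) 1715–1749; arXiv:1903.04048.

[8] H. Maurer and N. P. Osmolovskii, Second order sufficient conditions for time-optimal bang-bang control. *SIAM J. Control Optim.* 42 (2004) 2239–2263.

[9] A. Merakeb, F. Messine and M. Aidène, A branch and bound algorithm for minimizing the energy consumption of an electrical vehicle. *4OR* 12 (2014) 261–283.

[10] H. Pham and Q.-C. Pham, On the structure of the time-optimal path parameterization problem with third-order constraints. arXiv:1609.05307 (2016).

[11] S. Sager, M. Claeys and F. Messine, Efficient upper and lower bounds for global mixed-integer optimal control. *J. Global Optim.* 61 (2015) 721–743.

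[12] M. Tarkiainen and Z. Shiller, Time optimal motions of manipulators with actuator dynamics. *Proc. IEEE Int. Conf. Robotics and Automation* (1993) 725–730.

[13] Y. Wang, C. Hu and Z. Jin, Time-optimal switching surfaces for triple integrator under full box constraints. arXiv:2601.16003 (2026).
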